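# Average Optimality and Value Iteration in Convex Markov Control Processes with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average cost problem for Markov control processes on $\mathbb R^d$ with affine dynamics and i.i.d. random coefficients. The one-stage cost is convex, jointly inf-compact and possibly infinite, so it may encode hard state and control constraints. Suppose that finitely many states can be steered, with finite expected time and cost, into a compact subset of the interior of their convex hull. We prove that the optimality equation then has a convex extended-real-valued solution, which gives a stationary policy that is optimal wherever the solution is finite. If the cost is also strictly convex in the state, uniformly on its level sets, then relative value iteration from zero and the whole family of discounted relative values converge to the same solution, locally uniformly in the interior of its domain. No density, irreducibility or equicontinuity is assumed. When the return condition is imposed at every point of $\mathbb R^d$, it is equivalent to each of the usual vanishing discount conditions and to the existence of a finite nonnegative solution of the optimality equation.

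**Key words:** (discrete time) Markov control processes, average cost, convex stochastic control, constraints, optimality equation, value iteration

**AMS Subject Classifications:** 93E20, 90C40, 90C25

## 1 Introduction

This paper concerns the *average cost* (AC) problem for discrete-time Markov control processes (MCPs) with affine dynamics, convex inf-compact costs and *hard* convex constraints. Our aim is to obtain the optimality equation and the convergence of value iteration from a test on finitely many states, without assuming anything about the unknown value functions.

Montes-de-Oca and Hernández-Lerma [12] compared three conditions, C1, C2 and C3, that originate in work of Sennott [15,16] and Schäl [14]. Each is a bound on the relative discounted values, and each yields an optimality *inequality*. They verified these bounds for the scalar linear regulator by explicit formulas, and treated convex value functions as a special case. They closed by asking whether the conditions give the optimality *equation*, with a view to value iteration.

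For general MCPs the equation can fail [3]. Feinberg, Kasyanov and Zadoianchuk [5] obtain the inequality under a weaker bound. The equation holds if the relative values are also equicontinuous and have a majorant that is integrable under every action; see [10, Theorem 5.5.4] and [6, Theorem 3.2]. Fernández-Gaucherand, Marcus and Arapostathis [7] used convexity to get equicontinuity once bounds are given. Convergence of value iteration is known for denumerable communicating models [4], under an equicontinuity hypothesis among others [10, §5.6], and for strong Feller models with minorization and stability conditions [1]. All these results start from bounds on the value functions or from mixing properties of the transition law. In a constrained linear system the noise may be discrete or degenerate, and the relative values may be infinite outside a bounded set and unbounded inside it.

We show that convexity can take the place of both kinds of hypothesis. Our Condition S (§3) asks only that the vertices of some polytope can be driven into a compact subset of its interior. In §3 we derive from S explicit bounds on the relative values, and in §4 the optimality equation. In §5 we add a strict convexity condition, SC, and prove our main result: value iteration and the vanishing discount method converge, without passing to subsequences, to the same limit. In §6 we show that a global version S′ of S is necessary as well as sufficient. Thus, for the models of §2,

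$$\text{S}\ \Longrightarrow\ \text{optimality equation},\qquad\quad \text{S}+\text{SC}\ \Longrightarrow\ \text{convergence},$$

and, for conditions and finite nonnegative solutions on all of $\mathbb R^d$,

$$\text{S}'\iff \text{C1}\iff\text{C2}\iff\text{C3}\iff\text{inequality}\iff\text{equation}.$$

Two of our devices come from turnpike theory [2,8]: mixing a trajectory with an interior one, and averaging two good trajectories to show that they approach each other. Concavity has been combined with accessibility of the interior to bound relative values in partially observed problems [11]. The main tool developed here is Lemma 4.1, which moves a trajectory away from the constraints at a small cost that does not grow with the horizon.

## 2 Convex Markov Control Processes

**Notation.** For $u:\mathbb R^d\to[0,\infty]$ let $\operatorname{dom}u:=\{u<\infty\}$. We write l.s.c. for lower semicontinuous. A sequence $u_k$ *epi-converges* to $u$ if $\liminf u_k(x_k)\ge u(x)$ whenever $x_k\to x$, and for each $x$ there is a sequence $x_k\to x$ with $u_k(x_k)\to u(x)$.

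**The control model.** The states $x_t\in\mathbb R^d$ and actions $a_t\in\mathbb R^m$ satisfy

$$x_{t+1}=F(x_t,a_t,\xi_t):=\Gamma(\xi_t)x_t+B(\xi_t)a_t+e(\xi_t),\tag{2.1}$$

where the $\xi_t$ are i.i.d. and $\Gamma,B,e$ are measurable. The following assumption is in force throughout.

**Assumption 2.1** The cost $c:\mathbb R^d\times\mathbb R^m\to[0,\infty]$ is convex and not identically infinite, and $\{(x,a)\mid c(x,a)\le r\}$ is compact for every $r\in\mathbb R$.

The admissible pairs are those with $c(x,a)<\infty$. Policies $\delta$ may be randomized and history dependent. Stationary policies are Borel maps $f:\mathbb R^d\to\mathbb R^m$.

**Performance criteria.** For $\alpha\in(0,1)$ let

$$J(\delta,x):=\limsup_n \frac1nE_x^\delta\sum_{t<n}c(x_t,a_t),\qquad V_\alpha(x):=\inf_\delta E_x^\delta\sum_{t\ge0}\alpha^tc(x_t,a_t).$$

Put $Qu(x,a):=E\,u(F(x,a,\xi_0))$ and $Tu(x):=\inf_a[c(x,a)+Qu(x,a)]$. For $\alpha\in(0,1]$ let $v_{\alpha,0}:=0$ and $v_{\alpha,n+1}:=T(\alpha v_{\alpha,n})$. The *value iteration* functions are $v_n:=v_{1,n}$; in particular $v_1(x)=\min_ac(x,a)$. When the infima below are finite, define

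$$m_\alpha:=\inf V_\alpha,\quad g_\alpha:=V_\alpha-m_\alpha,\qquad \mu_n:=\inf v_n,\quad u_n:=v_n-\mu_n.$$

We shall use the following known facts.

**Lemma 2.2** ([13], Theorems 7.6 and 7.17). *Every sequence of convex functions $\mathbb R^d\to[0,\infty]$ has an epi-convergent subsequence. The limit $u$ is convex and l.s.c., and the convergence is uniform on compact subsets of $\operatorname{int}\operatorname{dom}u$.*

**Lemma 2.3** (cf. [5], §§3, 4).

*(a) If $u\ge0$ is l.s.c., then $Tu$ has compact level sets, and a stationary policy attains the infimum in $Tu$. If $u$ is also convex, so is $Tu$.*

*(b) $v_{\alpha,n}$ is the minimal $n$-stage cost and is nondecreasing in $n$. For $\alpha<1$ we have $v_{\alpha,n}\uparrow V_\alpha=T(\alpha V_\alpha)$. All these functions are convex and l.s.c.*

*(c) Let l.s.c. functions $\psi_k\ge0$ epi-converge to $\psi$, and let $(x_k,a_k)\to(x,a)$. Then*

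$$\liminf\,(c+Q\psi_k)(x_k,a_k)\ge(c+Q\psi)(x,a),\qquad\liminf T\psi_k(x_k)\ge T\psi(x).$$

*In particular, $T\psi_k\uparrow T\psi$ if $\psi_k\uparrow\psi$.*

The convexity statements hold because $F$ is affine. Part (c) is Fatou's lemma combined with Assumption 2.1.

**Processes.** Since the value functions are convex, we can compare them with trajectories that undergo additional mean-preserving jumps. Let $\zeta_t$ be i.i.d. uniform variables independent of the noise. Let $\mathcal G_t$ be generated by $(\xi_s,\zeta_s)_{s<t}$ and an independent initial $\sigma$-field $\mathcal G_0$.

A *process* is a sequence $(x_t,\tilde x_t,a_t)$ such that:

- $x_t$ is $\mathcal G_t$-measurable, and $(\tilde x_t,a_t)$ is $\mathcal G_t\vee\sigma(\zeta_t)$-measurable;
- $\tilde x_t-x_t$ is bounded and has mean zero given $\mathcal G_t$;
- $x_{t+1}=F(\tilde x_t,a_t,\xi_t)$.

Its costs are $c_t:=c(\tilde x_t,a_t)$. Every policy can be realized as a process with $\tilde x_t=x_t$. Stopping times refer to $(\mathcal G_t)$. A process shifted by a finite stopping time is again a process.

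**Lemma 2.4** *For every process and every a.s. finite stopping time $\theta$,*

$$v_{\alpha,n}(x_0)\le E\Big[\sum_{t<\theta}\alpha^tc_t+\alpha^\theta v_{\alpha,(n-\theta)^+}(x_\theta)\,\Big|\,\mathcal G_0\Big].\tag{2.2}$$

*The same holds with $V_\alpha$ on both sides.*

**Proof:** Jensen's inequality and the definition of $T$ give

$$v_{\alpha,k+1}(x_t)\le E[v_{\alpha,k+1}(\tilde x_t)\mid\mathcal G_t]\le E[c_t+\alpha v_{\alpha,k}(x_{t+1})\mid\mathcal G_t].$$

Iterate up to time $\theta\wedge n$ to get (2.2). Then let $n\to\infty$. $\square$

## 3 The Return Condition S

Given a compact set $C\subset\mathbb R^d$, let $\tau:=\min\{t\ge1\mid x_t\in C\}$ and

$$W(x):=\inf_\delta E_x^\delta\sum_{t<\tau}\big(1+c(x_t,a_t)\big).$$

**Condition S.** There exist a compact set $C$ and states $p_1,\dots,p_l$ such that

(a) $C$ is contained in the interior of $\Pi:=\operatorname{conv}\{p_1,\dots,p_l\}$;

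(b) $W(p_i)<\infty$ for every $i$.

**Example 3.1** Let $x_{t+1}=2x_t+a_t+\xi_t$, where $\xi_t$ has any law on $[-\sigma,\sigma]$ with $\sigma<1/2$. Let $c=x^2+a^2$ subject to $|a|\le1$. Condition S holds with $C=[-\sigma,\sigma]$ and the states $\pm1/2$, because the actions $\mp1$ lead to $C$ in one step.

On the other hand, $V_\alpha(x)=\infty$ if $|x|>1+\sigma$ and $\alpha\ge1/4$, so none of C1, C2, C3 holds on $\mathbb R$. If $\sigma=0$, then $\sup_\alpha g_\alpha$ is finite but unbounded on $(-1,1)$.

More generally, S holds if $\Gamma,B$ are constant and form a stabilizable pair, $c$ is finite near the origin, and $|e(\xi_t)|$ is bounded by a sufficiently small constant. It suffices to apply a stabilizing linear feedback from the vertices of a small simplex around $0$.

Under S, choose $\eta>0$ so that the closed $\eta$-neighborhood of $C$ lies in $\Pi$, and set

$$w:=\max_iW(p_i),\qquad N:=\frac w\eta\operatorname{diam}\{v_1\le w\},\qquad R:=N+w.$$

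Since $v_1$ is convex and $v_1\le W$, we have $\Pi\subset\{v_1\le w\}$.

**Theorem 3.2** *Suppose that Assumption 2.1 and S hold. Then, for all $\alpha\in(0,1)$ and $n\ge0$,*

$$(1-\alpha)m_\alpha\le w,\qquad0\le\mu_{n+1}-\mu_n\le R,\qquad g_\alpha\le N+W,\qquad u_n\le N+W.$$

**Proof:** Write $M(u):=\sup_Cu$. Lemma 2.4 with $\theta=\tau$ gives $v_{\alpha,n+1}\le W+\alpha M(v_{\alpha,n})$. By convexity and $C\subset\Pi$,

$$M(v_{\alpha,n+1})\le w+\alpha M(v_{\alpha,n}).\tag{3.1}$$

Hence $M(v_n)\le nw$ and $m_\alpha\le M(V_\alpha)\le w/(1-\alpha)$.

Let $\Psi$ be any of the functions $V_\alpha$, $v_n$. Then $\Psi\le W+M(\Psi)$, so $\Psi\le w+M(\Psi)$ on $\Pi$. In particular $\Psi$ is continuous near $C$, and attains $M(\Psi)$ at some $z\in C$. Let $s$ be a subgradient of $\Psi$ at $z$. The ball of radius $\eta$ about $z$ lies in $\Pi$, so $\eta|s|\le w$. The subgradient inequality now yields

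$$\Psi\ge M(\Psi)-N\quad\text{on }\{v_1\le w\}.\tag{3.2}$$

We claim that $M(\Psi)-\min\Psi\le N$. If $x$ minimizes $V_\alpha$, then $m_\alpha\ge v_1(x)+\alpha m_\alpha$. Thus $v_1(x)\le w$, and (3.2) applies.

For $v_n$ we use induction, the case $n=0$ being trivial. A minimizer $x$ of $v_{n+1}$ satisfies $v_1(x)\le\mu_{n+1}-\mu_n$. If $\mu_{n+1}-\mu_n\le w$, then (3.2) applies again. Otherwise (3.1) gives $M(v_{n+1})-\mu_{n+1}\le M(v_n)-\mu_n\le N$.

The claim yields $\Psi-\min\Psi\le N+W$. Finally, $\mu_{n+1}\le M(v_{n+1})\le w+M(v_n)\le R+\mu_n$. $\square$

Let $b$ be the supremum of all the functions $g_\alpha$ and $u_n$. It is convex and l.s.c., $b\le N+W$, and $b\le R$ on $\Pi$. Lemma 2.4 and the monotonicity of $v_n$ in $n$ give, for every process and finite stopping time $\theta$,

$$b(x_0)\le E\Big[\sum_{t<\theta}c_t+b(x_\theta)\,\Big|\,\mathcal G_0\Big].\tag{3.3}$$

## 4 The Optimality Equation

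In this section S holds and $\mathcal G_0$ is trivial. Optimal trajectories may run along the boundary of the domain of the value functions, where we have neither bounds nor continuity. We therefore mix them with a trajectory that keeps returning to $C$. The weight of the latter grows geometrically, so its total cost is comparable to its final weight.

A *reference process* is a process with $\tilde x_t=x_t$ and $\mathcal G_t$-measurable $a_t$, together with $\mathcal G_t$-measurable variables $\gamma_t\ge c(x_t,a_t)$ and a constant $K\ge0$ such that

$$E\sum_{t<\theta}\gamma_t\le K+R\,E\theta\quad\text{for every stopping time }\theta.\tag{4.1}$$

**Lemma 4.1** *Let $W(y)<\infty$. There are constants $q\in(0,1)$ and $L$ with the following property. For every reference process there are stopping times $0=\theta_0<\theta_1<\cdots$ with $E\theta_i\le K+Li$ such that, for every integer $I\ge1$, some process $(z_t)$ with costs $c^z_t$ satisfies:*

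*(a) $z_0=(1-q^I)x_0+q^Iy$, $\ z_{\theta_I}\in\Pi$, and*

$$z_{\theta_i}\in(1-q^{I-i+1})x_{\theta_i}+q^{I-i+1}C,\qquad1\le i\le I;$$

*(b) for every random index $\iota\in\{1,\dots,I\}$ with $\{\iota=i\}\in\mathcal G_{\theta_i}$ for all $i$,*

$$E\sum_{t<\theta_\iota}c_t^z\le E\sum_{t<\theta_\iota}\gamma_t+L\,E\,q^{I-\iota}.$$

Note that the times $\theta_i$ do not depend on $I$.

**Proof:** Fix $\bar w>\max\{w,W(y)\}$. For each of the states $y,p_1,\dots,p_l$ choose a policy with $E\sum_{t<\tau}(1+c)\le\bar w$. Put $\ell:=(R+1)\bar w$. Choose $q\in(0,1)$ with $(1-q)\operatorname{diam}\{v_1\le\ell\}\le\eta$, and let $L:=\max\{\ell,\bar w/(1-q)\}$.

*An auxiliary trajectory.* We construct $(y_t,\tilde y_t,\hat a_t)$ in cycles, with $y_{t+1}=F(\tilde y_t,\hat a_t,\xi_t)$ and $\hat c_t:=c(\tilde y_t,\hat a_t)$. The first cycle starts at time $\tau_0=0$ from $y_0=\tilde y_0=y$, and uses the policy chosen for $y$. Within a cycle, $\tilde y_t=y_t$. The cycle that starts at $\tau_j$ ends at the first later time $t=\tau_{j+1}$ with $y_t\in C$.

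Call this time a *meeting time* if $\gamma_t\le\ell$. Set

$$y_t^+:=qy_t+(1-q)x_t\ \text{ at a meeting time},\qquad y_t^+:=y_t\ \text{ otherwise}.$$

At a meeting time both $x_t$ and $y_t$ lie in $\{v_1\le\ell\}$, so $|y_t^+-y_t|\le\eta$. Thus $y_t^+\in\Pi$ in both cases. Draw $\tilde y_t\in\{p_1,\dots,p_l\}$ with conditional mean $y_t^+$, using barycentric coordinates in a fixed triangulation of $\Pi$. The next cycle uses the policy chosen for $\tilde y_t$. By construction,

$$E\Big[\sum_{\tau_j\le t<\tau_{j+1}}(1+\hat c_t)\,\Big|\,\mathcal G_{\tau_j}\Big]\le\bar w.\tag{4.2}$$

Let $\theta_i$ be the $i$-th meeting time. Let $\nu$ be the number of cycles before $\theta_i$, truncated at an integer $k\ge1$. By (4.2), $E\sum_{t<\tau_\nu}(1+\hat c_t)\le\bar wE\nu$. At least $\nu-i$ of the times $\tau_1,\dots,\tau_{\nu-1}$ have $\gamma_t>\ell$. Hence (4.1) gives

$$\ell(E\nu-i)\le K+R\bar wE\nu,$$

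that is, $\bar wE\nu\le K+\ell i$. Letting $k\to\infty$, we get

$$E\sum_{t<\theta_i}(1+\hat c_t)\le K+\ell i.$$

This bounds $E\theta_i$ and, with (4.1), shows that all the sums below are integrable.

Every cycle between $\theta_i$ and $\theta_{i+1}$, except the first, starts at a time when $\gamma_t>\ell\ge\bar w$. So (4.2) also gives

$$E\Big[\sum_{\theta_i\le t<\theta_{i+1}}(\hat c_t-\gamma_t)\,\Big|\,\mathcal G_{\theta_i}\Big]\le\bar w.\tag{4.3}$$

*The mixture.* Let $\varepsilon_i:=q^{I-i}$, and let $z_0$ be as in (a). For $\theta_i\le t<\theta_{i+1}$ and $i<I$, take $\tilde z_t:=(1-\varepsilon_i)x_t+\varepsilon_i\tilde y_t$ and the action $(1-\varepsilon_i)a_t+\varepsilon_i\hat a_t$. From time $\theta_I$ on, continue arbitrarily. Since $F$ is affine, $z_{t+1}=(1-\varepsilon_i)x_{t+1}+\varepsilon_iy_{t+1}$. At $t=\theta_{i+1}$ we have

$$z_t=(1-\varepsilon_i)x_t+\varepsilon_iy_t=(1-\varepsilon_{i+1})x_t+\varepsilon_{i+1}y_t^+.$$

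Hence $\tilde z_t-z_t$ is always bounded and has conditional mean zero, so $z$ is a process. The same identity proves (a), since $\varepsilon_I=1$.

By convexity, $c_t^z\le\gamma_t+\varepsilon_i(\hat c_t-\gamma_t)$ for $\theta_i\le t<\theta_{i+1}$. Now (b) follows from (4.3) and $\sum_{i<\iota}\varepsilon_i\le q^{I-\iota}/(1-q)$. $\square$

We treat discounting and value iteration together. Given $\alpha_k\uparrow1$, put

$$\psi_t^k:=g_{\alpha_k},\qquad r_t^k:=(1-\alpha_k)m_{\alpha_k},\qquad\beta_k:=\alpha_k.$$

Given instead $n_k\to\infty$, put

$$\psi_t^k:=u_{(n_k-t)^+},\qquad r_t^k:=\mu_{(n_k-t)^+}-\mu_{(n_k-t-1)^+},\qquad\beta_k:=1.$$

In both cases $0\le\psi_t^k\le b$ and $0\le r_t^k\le R$. For each $t$ and all large $k$,

$$\psi_t^k+r_t^k=T(\beta_k\psi_{t+1}^k).\tag{4.4}$$

Along a diagonal subsequence, $\psi_t^k$ epi-converges to some $\varphi_t$ and $r_t^k\to r_t$, for every $t\ge0$. We call $(\varphi_t,r_t)_{t\ge0}$ a *limit sequence*, and write $\varphi_t^+$ for the pointwise upper limit of $\psi_t^k$ along this subsequence.

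Each $\varphi_t$ is convex and l.s.c., and $\varphi_t\le\varphi_t^+\le b$. By (4.4), the minimizers of $\psi_t^k$ lie in the compact set $\{v_1\le R\}$, so $\min\varphi_t=0$. By Lemma 2.2, $\varphi_t^+=\varphi_t$ on $\operatorname{int}\operatorname{dom}\varphi_t$. Therefore

$$\varphi_t^+\big((1-\varepsilon)x+\varepsilon p\big)\le\varphi_t(x)+\varepsilon R\qquad(p\in\operatorname{int}\Pi,\ 0<\varepsilon\le1).\tag{4.5}$$

**Lemma 4.2** *In the setting of Lemma 4.1, every limit sequence satisfies, with $\theta:=\theta_\iota$,*

$$\varphi_0^+(z_0)\le E\Big[\sum_{t<\theta}(\gamma_t-r_t)+\varphi^+_\theta(z_\theta)\Big]+L\,E\,q^{I-\iota}.\tag{4.6}$$

**Proof:** Subtracting the minima in Lemma 2.4 gives

$$\psi_0^k(z_0)\le E\Big[\sum_{t<\theta}\beta_k^t(c_t^z-r_t^k)+\beta_k^\theta\psi_\theta^k(z_\theta)\Big].$$

The sum is dominated in absolute value by $\sum_{t<\theta_I}(c_t^z+R)$, which is integrable by (4.1) and Lemma 4.1(b). The last term is at most $b(z_\theta)$. Applying (3.3) between the times $\theta$ and $\theta_I$, we find

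$$E\,b(z_\theta)\le E\sum_{t<\theta_I}c_t^z+R<\infty.$$

Now let $k\to\infty$, use the reverse Fatou lemma, and apply Lemma 4.1(b). $\square$

**Lemma 4.3** *Every limit sequence satisfies $r_0+\varphi_0=T\varphi_1$ on $\mathbb R^d$. Moreover, $\psi_0^k\to\varphi_0$ pointwise on $\{W<\infty\}$.*

**Proof:** By (4.4) and Lemma 2.3(c), $r_t+\varphi_t\ge T\varphi_{t+1}$ for all $t$. Let $f_t$ attain the infimum in $T\varphi_{t+1}$.

Take $(x,a)$ with $K:=(c+Q\varphi_1)(x,a)<\infty$. Start at $x$, use $a_0=a$, and use $a_t=f_t(x_t)$ for $t\ge1$. For bounded stopping times $\theta\ge1$, optional stopping gives

$$E\Big[\sum_{t<\theta}(c_t-r_t)+\varphi_\theta(x_\theta)\Big]\le(c+Q\varphi_1)(x,a)-r_0.\tag{4.7}$$

By Fatou's lemma this extends to all $\theta\ge1$ with $E\theta<\infty$. Thus we have a reference process, with $\gamma_t=c_t$.

Apply Lemma 4.2 with $y=p_1$ and $\iota=1$. By Lemma 4.1(a), (4.5) and (4.7),

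$$\varphi_0^+\big((1-q^I)x+q^Iy\big)\le(c+Q\varphi_1)(x,a)-r_0+(L+R)q^{I-1}.$$

Let $I\to\infty$. Since $\varphi_0\le\varphi_0^+$ and $\varphi_0$ is l.s.c., we get $r_0+\varphi_0(x)\le(c+Q\varphi_1)(x,a)$. This proves the equation.

If $W(x)<\infty$, we may take $y=x$ instead. We then obtain $\varphi_0^+(x)\le T\varphi_1(x)-r_0=\varphi_0(x)$, which proves the second assertion. $\square$

We can now prove the main result of this section.

**Theorem 4.4** *Suppose that Assumption 2.1 and S hold. Then:*

*(a) The limits $\lim_{\alpha\uparrow1}(1-\alpha)m_\alpha$ and $\lim_n\mu_n/n$ exist and have the same value $j^*\le w$.*

*(b) Every sequence $\alpha_k\uparrow1$ has a subsequence along which $g_{\alpha_k}$ epi-converges. Any such limit $h$ is convex and l.s.c., satisfies $\min h=0$ and $h\le N+W$, and solves*

$$j^*+h(x)=\min_a\,[c(x,a)+Qh(x,a)]\qquad\forall x\in\mathbb R^d.\tag{4.8}$$

*(c) Some stationary policy $f^*$ attains the minimum in (4.8). Any such policy satisfies $J(f^*,x)=j^*$ for all $x\in\operatorname{dom}h$. For every $\delta$ and every $x\in\mathbb R^d$,*

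$$\liminf_n\frac1nE_x^\delta\sum_{t<n}c(x_t,a_t)\ge j^*.$$

**Proof:** Let $j$ be a limit point of $(1-\alpha)m_\alpha$, and let $h$ be an associated epi-limit. Lemma 4.3 gives $j+h=Th$. Iterating with a minimizer $f^*$,

$$\mu_n\le E_x^{f^*}\sum_{t<n}c(x_t,a_t)\le nj+h(x).\tag{4.9}$$

Hence $\limsup\mu_n/n\le\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha$.

For the converse we use occupation measures, as in [9]. Run an $n$-stage optimal policy from a minimizer of $v_n$, and let $\lambda_n$ be the average of the laws of $(x_t,a_t)$ over $t<n$. Then $\int c\,d\lambda_n=\mu_n/n$, so the $\lambda_n$ are tight. Some weak limit point $\lambda$ satisfies $\int c\,d\lambda\le\liminf\mu_n/n$.

For bounded continuous $u$, the function $Qu$ is continuous, and $\int(Qu-u)\,d\lambda_n\to0$ by telescoping. Thus $\int Qu\,d\lambda=\int u\,d\lambda$ for such $u$, and hence for all Borel $u\ge0$. It follows that

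$$\int v_{\alpha,n+1}\,d\lambda\le\int c\,d\lambda+\alpha\int v_{\alpha,n}\,d\lambda.$$

Consequently $(1-\alpha)m_\alpha\le(1-\alpha)\int V_\alpha\,d\lambda\le\liminf\mu_n/n$. This proves (a) and (b). Part (c) follows from (4.9), since every $n$-stage cost is at least $\mu_n$. $\square$

## 5 Convergence of Value Iteration

Under S alone, value iteration may oscillate (Example 6.3(b)). The following condition rules this out.

**Condition SC.** For all $\rho>0$ and $M<\infty$ there is $\kappa>0$ such that

$$\frac{c(x,a)+c(x',a')}2-c\Big(\frac{x+x'}2,\frac{a+a'}2\Big)\ge\kappa$$

whenever $|x-x'|>\rho$ and $c(x,a)+c(x',a')\le2M$.

**Theorem 5.1** *Suppose that Assumption 2.1, S and SC hold. Then there is a solution $h$ of (4.8) such that:*

*(a) Both $g_\alpha$ as $\alpha\uparrow1$ and $u_n$ as $n\to\infty$ epi-converge to $h$. The convergence is uniform on compact subsets of $\operatorname{int}\operatorname{dom}h$, and pointwise on $\{W<\infty\}$.*

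*(b) $\mu_{n+1}-\mu_n\to j^*$. Hence $v_{n+1}-v_n\to j^*$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}h$, and pointwise on $\{W<\infty\}$.*

*(c) Let $x_k\to x\in\operatorname{int}\operatorname{dom}h$. Let $a_k$ be an optimal first action at $x_k$, either for horizon $n_k\to\infty$ or for discount factor $\alpha_k\uparrow1$. Then $\{a_k\}$ is bounded, and its limit points attain the minimum in (4.8) at $x$.*

**Example 5.2** By compactness of the level sets, SC holds if $c$ is the sum of a finite strictly convex function of $x$ and a convex function of $(x,a)$. This includes quadratic costs with positive definite state and control weights, under any closed convex constraints. In particular, Theorem 5.1 applies to the scalar system of Example 3.1, for every noise law allowed there.

**Remark 5.3** If $c(x,\cdot)$ is also strictly convex on its domain, the minimizer $f^*(x)$ in (4.8) is unique for $x\in\operatorname{dom}h$. By (c), $f^*$ is then continuous on $\operatorname{int}\operatorname{dom}h$, and the finite-horizon and discounted optimal feedbacks converge to it locally uniformly there.

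**Proof of Theorem 5.1.** We show that all limit sequences have the same first term. Throughout, Lemma 4.1 is used with $y=p_1$.

*Step 1. Every limit sequence satisfies*

$$\limsup_n\frac1n\sum_{t<n}r_t\le j^*.\tag{5.1}$$

In the discounted case $r_t=j^*$, so consider the case of value iteration. Take $h$ and $f^*$ from Theorem 4.4, and run $f^*$ from a point where $h=0$. By (4.8), $E\sum_{t<\theta}c_t\le j^*E\theta$ for every stopping time $\theta$. So this is a reference process, with $\gamma_t=c_t$ and $K=0$. Lemma 4.2 with $\iota=I=n$ gives

$$E\sum_{t<\theta_n}r_t\le j^*E\theta_n+R+L,\qquad\text{where }\theta_n\ge n,\quad E\theta_n\le Ln.\tag{5.2}$$

Since $v_{i+s}=T^sv_i\ge v_s+\mu_i$, we have $\mu_{i+s}-\mu_i\ge\mu_s$. By Theorem 4.4(a), for each $\varepsilon>0$ there is thus a constant $K_\varepsilon$ such that

$$\sum_{n\le t<n+s}r_t\ge\mu_s\ge s(j^*-\varepsilon)-K_\varepsilon\qquad\forall n,s\ge0.$$

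Take $s=\theta_n-n$ and subtract from (5.2). This yields $\sum_{t<n}r_t\le nj^*+\varepsilon Ln+K_\varepsilon+R+L$, and (5.1) follows.

*Step 2. Two optimal trajectories approach each other.* Let $(\varphi_t,r_t)$ and $(\varphi_t',r_t')$ be limit sequences, of either kind. Fix $x\in\operatorname{dom}\varphi_0$ and $x'\in\operatorname{dom}\varphi'_0$.

Let $(x_t,a_t)$ start at $x$ and use at each time $t$ a minimizer for $T\varphi_{t+1}$. Define $(x_t',a_t')$ from $x'$ and $\varphi'$ in the same way, with the same noise. Write $c_t,c_t'$ for the costs. By (4.7), for $\theta\ge1$ with $E\theta<\infty$,

$$E\Big[\sum_{t<\theta}(c_t-r_t)+\varphi_\theta(x_\theta)\Big]\le\varphi_0(x),\tag{5.3}$$

and likewise for the primed process. Hence the midpoint $(\bar x_t,\bar a_t)$ of the two processes is a reference process, with $\gamma_t:=(c_t+c_t')/2$ and $K:=(\varphi_0(x)+\varphi_0'(x'))/2$. Let $\theta_i$ be its stopping times from Lemma 4.1.

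By (5.1) and (5.3), $\limsup n^{-1}E\sum_{t<n}\gamma_t\le j^*$. On the other hand, $E\sum_{t<n}c(\bar x_t,\bar a_t)\ge\mu_n$ by Lemma 2.4. So the nonnegative numbers $d_t:=E[\gamma_t-c(\bar x_t,\bar a_t)]$ tend to zero in Cesàro mean.

Fix $\rho>0$ and let $A_t:=\{|x_t-x_t'|>\rho\}$. By SC, $P(A_t)\le d_t/\kappa+E\gamma_t/M$. As $M$ is arbitrary, $n^{-1}\sum_{t<n}P(A_t)\to0$. For every integer $k\ge1$,

$$\frac1n\sum_{i=1}^nP(A_{\theta_i})\le\frac1n\sum_{t\le kn}P(A_t)+P(\theta_n>kn).$$

The right-hand side has upper limit at most $L/k$ as $n\to\infty$. We conclude that

$$\inf_{i\ge1}P\big(|x_{\theta_i}-x'_{\theta_i}|>\rho\big)=0\qquad\forall\rho>0.\tag{5.4}$$

*Step 3. We prove that*

$$\varphi_0\Big(\frac{x+x'}2\Big)+\varphi_0'\Big(\frac{x+x'}2\Big)\le\varphi_0(x)+\varphi_0'(x').\tag{5.5}$$

Fix an integer $s\ge1$ and put $\varepsilon:=q^{s+1}$. By (5.4), there is $i\ge1$ such that the event $G:=\{|x_{\theta_i}-x_{\theta_i}'|\le\eta\varepsilon\}$ has probability at least $1-q^s$. Apply Lemma 4.1 to the midpoint process with $I:=i+s$. Let $\iota:=i$ on $G$ and $\iota:=I$ off $G$, and put $\theta:=\theta_\iota$. Then $E\,q^{I-\iota}\le2q^s$.

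On $G$ we have $z_\theta\in(1-\varepsilon)\bar x_\theta+\varepsilon C$ and $|\bar x_\theta-x_\theta|\le\eta\varepsilon/2$. Hence $z_\theta=(1-\varepsilon)x_\theta+\varepsilon p$ for some $p$ within distance $\eta/2$ of $C$, so (4.5) applies. Off $G$ we have $z_\theta\in\Pi$, where $\varphi_\theta^+\le R$. In both cases,

$$\varphi_\theta^+(z_\theta)\le\varphi_\theta(x_\theta)+Rq^{I-\iota}.$$

The same bound holds for the primed sequence, with $x_\theta'$ in place of $x_\theta$.

Now add the inequalities (4.6) for the two limit sequences. Since $2\gamma_t=c_t+c_t'$, (5.3) gives

$$\varphi_0(z_0)+\varphi_0'(z_0)\le\varphi_0(x)+\varphi_0'(x')+4(L+R)q^s.$$

As $s\to\infty$ we have $z_0\to(x+x')/2$, and (5.5) follows by lower semicontinuity.

*Step 4. $\varphi_0=\varphi_0'$.* By (5.5), the midpoint of $x\in\operatorname{dom}\varphi_0$ and $x'\in\operatorname{dom}\varphi_0'$ lies in both domains. Repeating this shows that the two convex domains have the same closure. So they have the same interior $U$, which contains $\operatorname{int}\Pi$.

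At almost every $z\in U$ both functions are differentiable. By (5.5), the map $v\mapsto\varphi_0(z+v)+\varphi_0'(z-v)$ is minimized at $v=0$, so $\nabla\varphi_0(z)=\nabla\varphi_0'(z)$. Thus the locally Lipschitz function $\varphi_0-\varphi_0'$ is constant on $U$.

At a boundary point of its domain, a convex l.s.c. function equals its limit along any segment from the interior. Hence $\varphi_0$ and $\varphi_0'$ differ by a constant on $\mathbb R^d$. Both have minimum zero, so they coincide.

*Step 5. Conclusion.* Call this common function $h$. It solves (4.8), by Theorem 4.4. Every sequence $\alpha_k\uparrow1$ or $n_k\to\infty$ has a subsequence that generates a limit sequence. So (a) follows from Step 4 and Lemmas 2.2 and 4.3.

A shifted limit sequence is again a limit sequence, so $\varphi_1=h$. Lemma 4.3 then gives $r_0+h=Th=j^*+h$. Thus $j^*$ is the only limit point of $\mu_{n+1}-\mu_n$, which proves (b).

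In the situation of (c), parts (a) and (b) and Theorem 4.4(a) give

$$(c+\beta_kQ\psi_1^k)(x_k,a_k)=\psi_0^k(x_k)+r_0^k\to h(x)+j^*.$$

Assumption 2.1 shows that $\{a_k\}$ is bounded, and Lemma 2.3(c) completes the proof. $\square$

## 6 Further Results

We now relate S to the conditions of [12], taking $\mathbb R^d$ as the state space. Fix a state $\bar x$ and let $h_\alpha:=V_\alpha-V_\alpha(\bar x)$. In C1–C3, the bounds are required for all $\alpha$ in some interval $[\alpha_0,1)$.

**C1.** Each $V_\alpha$ is finite, $(1-\alpha)V_\alpha(\bar x)$ is bounded, and $-N'\le h_\alpha\le b'$ for a constant $N'$ and a finite function $b'\ge0$.

**C2.** Each $V_\alpha$ is finite, and $-N'\le h_\alpha\le b'$ for a constant $N'$ and a finite measurable $b'\ge0$. Some stationary policy $\hat f$ satisfies $(c+Qb')(x,\hat f(x))<\infty$ for all $x$.

**C3.** $J(\delta,x)<\infty$ for some pair $(\delta,x)$, and $\sup_\alpha g_\alpha$ is finite everywhere.

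We add two further conditions. The first is a variant of the weaker bound in [5].

**C0.** $\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha<\infty$, and $\liminf_{\alpha\uparrow1}g_\alpha$ is finite everywhere.

**S′.** For some compact set $C$, the function $W$ is finite everywhere.

**Theorem 6.1** *Under Assumption 2.1, the conditions S′, C0, C1, C2, C3 and the following two statements are all equivalent.*

*(I) There are a constant $j$, a finite measurable $h\ge0$ and a stationary policy $f$ such that $j+h(x)\ge(c+Qh)(x,f(x))$ for all $x\in\mathbb R^d$.*

*(E) There are a constant $j$ and a finite convex $h\ge0$ such that $j+h=Th$ on $\mathbb R^d$.*

*If these conditions and SC hold, the convergence in Theorem 5.1(a), (b) is uniform on every compact subset of $\mathbb R^d$.*

**Proof:** *(I) implies S′.* We may take $j\ge0$. Let $C:=\{v_1\le2j+1\}$ and $\sigma:=\min\{t\ge0\mid x_t\in C\}$. Outside $C$ we have $c-j\ge(1+c)/2$. So (I) and optional stopping give

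$$E_x^f\sum_{t<\sigma}\big(1+c(x_t,a_t)\big)\le2h(x).\tag{6.1}$$

Hence $W(x)\le1+(c+2Qh)(x,f(x))<\infty$.

*S′ implies (E), (I), C2 and C3.* Taking a large simplex around $C$ gives S. By Theorem 3.2, $b$ is finite and convex on $\mathbb R^d$, hence continuous. Theorem 4.4 now gives (E), (I) and C3.

Apply (6.1) to $j^*,h,f^*$ and use (3.3). This yields

$$b\le2h+\max\{b(x)\mid v_1(x)\le2j^*+1\}.$$

Thus $(c+Qb)(x,f^*(x))<\infty$. Since $-b(\bar x)\le h_\alpha\le b$, C2 holds.

*C2 implies C1, and each of C1 and C3 implies C0.* As in [12], C2 gives $(1-\alpha)V_\alpha(\bar x)\le(c+Qb')(\bar x,\hat f(\bar x))$. Under C1 we have $g_\alpha\le b'+N'$ and $m_\alpha\le V_\alpha(\bar x)$. Under C3, use the Abelian inequality $\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(x)\le J(\delta,x)$ [12, Lemma 2.7].

*C0 implies (I).* We follow [5]. Choose $\alpha_n\uparrow1$ such that $j:=\sup_{\alpha\ge\alpha_1}(1-\alpha)m_\alpha<\infty$. Let $U_n$ be the l.s.c. envelope of $\inf_{\alpha\ge\alpha_n}\alpha g_\alpha$. Then $U_n$ increases to a finite l.s.c. function $h$.

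For $\alpha\ge\alpha_n$ we have $TU_n\le T(\alpha g_\alpha)\le j+g_\alpha$. Since $TU_n$ is l.s.c., this gives $\alpha_n(TU_n-j)\le U_n$. By Lemma 2.3, $Th\le j+h$ and (I) holds.

The last assertion follows from Theorem 5.1, because the solution obtained there is finite on $\mathbb R^d$. $\square$

For additive noise that is unbounded in every direction, the finiteness of a single average cost is enough. The noise may be discrete.

**Corollary 6.2** *Suppose that Assumption 2.1 holds, that $\Gamma$ and $B$ are constant, and that the support of $e(\xi_0)$ is contained in no half-space. If $J(\delta,x)<\infty$ for one pair $(\delta,x)$, then all the equivalent conditions of Theorem 6.1 hold.*

**Proof:** By the Abelian inequality, $(1-\alpha)m_\alpha\le j<\infty$ for $\alpha$ near $1$. Let $x_\alpha$ minimize $V_\alpha$, and let $a_\alpha$ be an optimal action there. Then $(c+\alpha Qg_\alpha)(x_\alpha,a_\alpha)\le j$. In particular, $|\Gamma x_\alpha+Ba_\alpha|\le M$ for a constant $M$.

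Suppose that $g_\alpha(x)>s\ge0$. By separation, there is a unit vector $v$ such that $g_\alpha>s$ on $\{y\mid v\cdot y\ge v\cdot x\}$. Hence

$$j\ge\alpha s\,P\big(v\cdot e(\xi_0)>|x|+M\big).$$

This probability is positive and l.s.c. in $v$, so it is at least some $\pi(x)>0$ on the unit sphere. Therefore $g_\alpha(x)\le j/(\alpha\pi(x))$, and C0 holds. $\square$

**Example 6.3** The following scalar models satisfy Assumption 2.1 and show the role of the other hypotheses.

(a) *The interior in S cannot be omitted.* Let $x_{t+1}=x_t-a_t$, with $c=1-\sqrt a$ subject to $0\le a\le x\le1$. Every point of $[0,1]$ reaches $C=\{0\}$ in one step. But the Cauchy–Schwarz inequality gives $g_\alpha(x)=(1-\sqrt x)/\sqrt{1-\alpha^2}$, which diverges for $0\le x<1$.

(b) *SC cannot be omitted from Theorem 5.1.* Let $x_{t+1}=-x_t+a_t$ and $c=|x+1|+|a|$. Then S′ holds with $C=\{0\}$. Using $c\ge x+1+|a|$ and $x_t+x_{t+1}=a_t$, one sees that $a\equiv0$ is optimal for every horizon when $|x|\le1$. For such $x$, $v_n(x)=n$ if $n$ is even, and $v_n(x)=n+x$ if $n$ is odd.

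(c) *A constant optimal average cost does not imply S′.* Let $x_{t+1}=\xi_tx_t$, where $\xi_t=2$ with probability $1/4$ and $\xi_t=0$ otherwise. Let

$$c(x,a)=a^2+\int_0^{|x|}\frac{s}{\log(2+s)}\,ds.$$

For $x\ne0$, the expected cost $E_xc(x_t,0)=4^{-t}c(2^tx,0)$ is of order $1/t$. So the optimal average cost is zero everywhere, while $g_\alpha(x)\to\infty$ for $x\ne0$.

## 7 Concluding Remarks

For the models of §2, the question raised at the end of [12] has a positive answer. On $\mathbb R^d$, each of C1, C2 and C3 is equivalent to the optimality equation, and under SC value iteration converges to a solution. With hard constraints, the finite test S gives the equation and, under SC, the convergence, even when C1–C3 fail.

Our results have three limitations. First, the cost must be inf-compact jointly in $(x,a)$, whereas [12] requires this only in $a$. Second, S is only sufficient when there are state constraints, and optimality of $f^*$ is asserted only on $\operatorname{dom}h$. Third, the proof of Theorem 5.1 gives no rate of convergence. It would be useful to know whether strong convexity provides one.

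## References

[1] A. Arapostathis and V.S. Borkar. Average cost optimal control under weak ergodicity hypotheses: Relative value iterations, arXiv:1902.01048.

[2] V.I. Arkin and I.V. Evstigneev. *Stochastic Models of Control and Economic Dynamics*. London: Academic Press, 1987.

[3] R. Cavazos-Cadena. A counterexample on the optimality equation in Markov decision chains with the average cost criterion, *Syst. Control Lett.* **16** (1991), 387–392.

[4] R. Cavazos-Cadena. Value iteration in a class of communicating Markov decision chains with the average cost criterion, *SIAM J. Control Optim.* **34** (1996), 1848–1873.

[5] E.A. Feinberg, P.O. Kasyanov and N.V. Zadoianchuk. Average cost Markov decision processes with weakly continuous transition probabilities, *Math. Oper. Res.* **37** (2012), 591–607.

[6] E.A. Feinberg and Y. Liang. On the optimality equation for average cost Markov decision processes and its validity for inventory control, arXiv:1609.08252.

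[7] E. Fernández-Gaucherand, S.I. Marcus and A. Arapostathis. Convex stochastic control problems. SIE Working Paper 92-006, University of Arizona, 1992.

[8] D. Gale. On optimal development in a multi-sector economy, *Rev. Econom. Stud.* **34** (1967), 1–18.

[9] O. Hernández-Lerma. Existence of average optimal policies in Markov control processes with strictly unbounded costs, *Kybernetika* **29** (1993), 1–17.

[10] O. Hernández-Lerma and J.B. Lasserre. *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. New York: Springer-Verlag, 1996.

[11] S.-P. Hsu, D.-M. Chuang and A. Arapostathis. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion, *Syst. Control Lett.* **55** (2006), 165–173.

[12] R. Montes-de-Oca and O. Hernández-Lerma. Conditions for average optimality in Markov control processes with unbounded costs and controls, *J. Math. Syst., Estimation and Control* (summary in **4** (1994), no. 1).

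[13] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Berlin: Springer-Verlag, 1998.

[14] M. Schäl. Average optimality in dynamic programming with general state space, *Math. Oper. Res.* **18** (1993), 163–172.

[15] L.I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs, *Oper. Res.* **37** (1989), 626–633.

[16] L.I. Sennott. The average cost optimality equation and critical number policies, *Prob. Eng. Inform. Sci.* **7** (1993), 47–67.
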